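\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}

\title{Stochastic Coupon Probing in a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic coupon probing, a marketer adaptively offers coupons to the users of a social network so as to maximize a monotone submodular function of those who accept. The offers per user and the total value redeemed are both limited. Tang (2018) gave a policy with approximation ratio $(1-1/e)(1-\beta)(1-2\beta)\beta/2<0.031$, using a concave relaxation, continuous greedy and contention resolution. We obtain ratio $1/6-\varepsilon$ with none of these tools. The policy makes one pass over the users, and its analysis consists of two short lemmas. Independently, we give an elementary proof of the original ratio for the original policy, for every $0\le\beta\le1/2$.
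\end{abstract}

\section{Introduction}
A coupon given to a well-connected customer can bring a product to the attention of many others. A marketer who wants to exploit this must decide whom to approach and how much to offer, without knowing who will accept. Tang \cite{tang} formalized the task as \emph{stochastic coupon probing}, with an \emph{outer} constraint on the offers made and an \emph{inner} constraint on the coupons redeemed. His main result is a constant approximation: for every $0\le\beta\le1/2$, his policy \textsc{stoch-CP} has ratio $\alpha/2$, where
\[
\alpha=(1-1/e)(1-\beta)(1-2\beta)\beta .
\]
That proof separates low-value from high-value coupons, simulates the optimal policy with virtual observations, and passes to a concave relaxation. It then calls on the continuous greedy theorem \cite{ccpv} and the rounding theorem for contention resolution schemes \cite{cvz}.

We take a more direct route. We visit the users from most to least influential, offer each a coupon proportional to her marginal influence, and stop once a target utility is reached. The order of the visits keeps us within budget, so high-value coupons need no separate treatment. One comparison with an independent run of the optimal policy then bounds the utility. This gives ratio $1/6-\varepsilon$ in polynomial time (Theorem~\ref{thm:main}), whereas $\alpha/2<0.031$ for all $\beta$.

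The theorem of \cite{tang} is also a statement about one particular policy, so we prove it in that form too (Theorem~\ref{thm:orig}). This second proof needs no simulated policy, concave extension or FKG inequality. Neither proof depends on the other or on an outside theorem.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:policy} contains the single-pass policy and its analysis. Section~\ref{sec:ext} treats \textsc{stoch-CP}, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:symbols} collects the notation.

\begin{table}[t]\centering
\caption{Main symbols.}\label{tab:symbols}
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Meaning}\\ \hline\hline
$\cV=\{1,\dots,n\}$ & users, in non-increasing order of $I(\{v\})$\\ \hline
$\cC$, $c_{\max}$ & coupon values, and the largest one\\ \hline
$p_{v,c}$, $\sigma_v$ & attractiveness of $c$ to $v$, and threshold of $v$\\ \hline
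$I(X)$, $\Delta(v\mid X)$ & influence of $X$, and marginal influence of $v$\\ \hline
$K$, $B$ & limit on offers per user, and budget\\ \hline
$f(\pi)$, $\OPT$ & expected utility of a policy, and its maximum\\ \hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
Two lines of work bear on this note. The first is stochastic submodular optimization. Coupon probing combines influence maximization \cite{kkt} with stochastic probing \cite{gn}. Later work on state-dependent costs \cite{tang2} retains continuous greedy and the split by cost, and a recent result on budgeted contracts \cite{fgrt} goes through the general probing framework. Section~\ref{sec:ext} borrows several ideas from this area. The split by coupon value and the sequence of offers made to a user who keeps refusing are from \cite{tang}. The estimate for one greedy step follows \cite{ccpv}. The bound with a factor $2$ in Lemma~\ref{lem:direction} is the one familiar from local search \cite{fnw,cvz}. Summing marginals in a fixed order follows \cite{cvz}, although we replace the FKG inequality used there by a calculation involving two users.

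The second line is budget-feasible procurement \cite{singer}. Prices proportional to marginal value were posted by Badanidiyuru, Kleinberg and Singer \cite{bks}, who obtained a logarithmic ratio without a prior. Theirs is the closest ancestor of our policy. Clock auctions \cite{clock} also offer such prices until a target is met. Charalampopoulos et al.\ \cite{cfpt} reach a constant ratio by learning the price scale in several phases (see also \cite{cft}). Their result transfers to coupons, but its proof is long and its constant is very weak. With a known prior, Balkanski and Hartline \cite{bh} approximate the optimal Bayesian mechanism using the correlation gap and contention resolution. They remark that serving expensive agents first handles small markets. Comparing with an independent copy of the optimum is standard for prophet inequalities \cite{kw,dfkl}. Our contribution in Section~\ref{sec:policy} is to combine these prices and this comparison with an order that makes the budget constraint automatic.

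\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Submodular Functions}
Let $I$ be a monotone submodular function on subsets of $\cV=\{1,\dots,n\}$, with $I(\emptyset)=0$, given by a value oracle. Number the users so that $I(\{1\})\ge\dots\ge I(\{n\})$. The marginal $\Delta(v\mid X)=I(X\cup\{v\})-I(X)$ is non-negative and non-increasing in $X$. Write $X_{<v}=\{u\in X:u<v\}$. Adding elements one at a time gives, for all $X,Y\subseteq\cV$,
\begin{align}
I(X)&=\sum_{v\in X}\Delta(v\mid X_{<v}),\label{eq:tel}\\
I(Y)&\le I(X)+\sum_{v\in Y}\Delta(v\mid X).\label{eq:sub}
\end{align}

\subsection{Models}
There is a finite set $\cC$ of non-negative coupon values. Coupon $c$ has a known attractiveness $p_{v,c}\in[0,1]$ to user $v$, which is non-decreasing in $c$. The users have independent hidden thresholds $\sigma_v$, uniform on $(0,1]$, and $v$ accepts $c$ exactly when $\sigma_v\le p_{v,c}$. A user who accepts redeems the coupon, becomes a \emph{seed}, and receives no further offers. A policy $\pi$ chooses each offer in light of the earlier answers. Its utility $f(\pi)$ is the expected influence of its seed set.

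\subsection{Problem Formulation}
Given $K\ge1$ and $B>0$, a policy is \emph{feasible} if every run obeys two constraints.
\begin{itemize}
\item \underline{Outer constraint:} each user receives at most $K$ offers.
\item \underline{Inner constraint:} the redeemed coupons sum to at most $B$.
\end{itemize}
Coupons above $B$ can never be redeemed, so we delete them and assume $c_{\max}\le B$. Let $\pi^*$ be an optimal feasible policy and let $\OPT=f(\pi^*)$. By fixing its coins, we may take $\pi^*$ to be deterministic.

\section{Single-Pass Coupon Probing Policy}\label{sec:policy}
\textbf{Overview.} Our policy has one parameter, a target utility $T>0$. We show that it is feasible for every $T$ and earns at least $\OPT/6$ when $T=\OPT/3$. A nearly as good target is then found by simulation.

\subsection{The Policy}
\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Policy $\pi_T$.} Start with $S=\emptyset$. For $v=1,\dots,n$:

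\emph{Step 1:} If $I(S)\ge T$, stop.

\emph{Step 2:} Offer $v$ the largest coupon $c\le\frac{B}{2T}\,\Delta(v\mid S)$, if there is one. If she accepts, add her to $S$.
\end{minipage}}
\end{center}
Below, $S$ denotes the final seed set and $\Delta_v=\Delta(v\mid S_{<v})$.

\begin{lemma}\label{lem:feasible}
$\pi_T$ is feasible.
\end{lemma}
\begin{proof}
Each user gets at most one offer, and a single seed costs at most $c_{\max}\le B$. Suppose there are at least two seeds, and let $v$ be the last. Then $I(\{v\})\le I(S_{<v})<T$, by the order of the users and Step~1. Hence $I(S)\le I(S_{<v})+I(\{v\})<2T$. By \eqref{eq:tel}, the total cost is at most $\frac{B}{2T}I(S)<B$.
\end{proof}

\begin{lemma}\label{lem:value}
$f(\pi_T)\ge\frac12\min\{T,\ \OPT-2T\}$.
\end{lemma}
\begin{proof}
Let $r_v$ be the attractiveness of the coupon offered to $v$, or $0$ if she gets no offer, and put $G=\sum_v r_v\Delta_v$. Both $r_v$ and $\Delta_v$ are determined by $\sigma_1,\dots,\sigma_{v-1}$, and $v\in S$ exactly when $\sigma_v\le r_v$. So \eqref{eq:tel} gives $\E[G]=\E[I(S)]=f(\pi_T)$. It therefore suffices to show that every run satisfies
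\[
I(S)+G\ge\min\{T,\ \OPT-2T\}.
\]
This is clear if $I(S)\ge T$. Fix a run with $I(S)<T$. In it, Step~2 was reached for every user.

Now run $\pi^*$ on fresh thresholds $\sigma'$. Let $O$ be its seed set and $c_v$ the coupon redeemed by $v\in O$. If $c_v\le\frac{B}{2T}\Delta_v$, then the fixed run offered $v$ at least $c_v$, so $\sigma'_v\le p_{v,c_v}\le r_v$. Otherwise $\Delta_v<\frac{2T}{B}c_v$. Since $\sum_{v\in O}c_v\le B$ and $\Delta(v\mid S)\le\Delta_v$, inequality \eqref{eq:sub} gives
\[
I(O)\le I(S)+\sum_{v\in O}\Delta_v\le I(S)+2T+\sum_{v\in\cV}\one[\sigma'_v\le r_v]\,\Delta_v .
\]
Averaging over $\sigma'$ yields $\OPT\le I(S)+2T+G$.
\end{proof}

\subsection{Putting the Pieces Together}
\begin{theorem}\label{thm:main}
The policy $\pi_{\OPT/3}$ is feasible and has approximation ratio $1/6$. For every $0<\varepsilon<1/6$, there is a feasible policy with ratio $1/6-\varepsilon$ that runs in time polynomial in the input size and $1/\varepsilon$.
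\end{theorem}
\begin{proof}
We may assume $\OPT>0$. The first claim is immediate from Lemmas~\ref{lem:feasible} and~\ref{lem:value}.

For the second, let $\mu=\max_v p_{v,c_{\max}}I(\{v\})$. One offer can earn $\mu$, and $I$ is subadditive, so $\mu\le\OPT\le n\mu$. Let $J=\lceil n/\varepsilon\rceil$ and consider the targets $\varepsilon\mu,2\varepsilon\mu,\dots,J\varepsilon\mu$. One of them lies in $(\OPT/3-\varepsilon\mu,\ \OPT/3]$, and by Lemma~\ref{lem:value} it earns at least $\OPT/6-\varepsilon\mu/2$.

Estimate $f(\pi_T)$ for each target by averaging $G$ over $J^4$ simulated runs, and use the target with the highest estimate. Since $0\le G\le n\mu$, each estimate has standard deviation at most $n\mu/(2J^2)\le\varepsilon\mu/(2J)$. The loss relative to the best target is at most the sum of the $J$ absolute errors, whose expectation is at most $\varepsilon\mu/2$. The expected utility is thus at least $\OPT/6-\varepsilon\mu\ge(1/6-\varepsilon)\OPT$.
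\end{proof}

Taking $\varepsilon=1/42$ gives ratio $1/7$, which exceeds $\alpha/2$ for every $\beta$. We do not need $K$ to be a constant. Moreover, we used only that the seeds of $\pi^*$ accept coupons of total value at most $B$. The theorem therefore holds even against a marketer who sees all thresholds in advance.

\section{Extension: The Guarantee of \textsc{stoch-CP} Itself}\label{sec:ext}
We now turn to the policy of \cite{tang}, which runs \texttt{ALG I} or \texttt{ALG II} with probability $1/2$ each. Fix $0\le\beta\le1/2$, and call a coupon \emph{low} if it is at most $B/2$. In this section $O$ is the set of users who redeem a low coupon under $\pi^*$, and $L=\E[I(O)]$.

\subsection{ALG II}
\texttt{ALG II} offers $c_{\max}$ to users $1,2,\dots$ until one accepts. It is feasible, and its utility is
\[
M=\E\big[\max\{I(\{v\}):\sigma_v\le p_{v,c_{\max}}\}\big],\qquad\text{where }\max\emptyset=0.
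\]
In particular, $p_{v,c}I(\{v\})\le M$ for all $v$ and $c$. At most one seed of $\pi^*$ lies outside $O$, and she would accept $c_{\max}$. Subadditivity gives
\begin{equation}\label{eq:split}
\OPT\le L+M.
\end{equation}

\subsection{ALG I}
Let $\Psi$ consist of all sets of at most $K$ low coupons, including the empty set. An \emph{action} $a=(v,\psi)\in\cV\times\Psi$ offers $v$ the coupons of $\psi$ in increasing order until she accepts. Let $p_a$ be its probability of acceptance and $b_a$ its expected cost. There are $N=n|\Psi|$ actions. Put
\[
P=\Big\{y\ge0:\ \sum_\psi y_{v\psi}\le1\text{ for all }v,\quad\sum_a b_ay_a\le\beta B\Big\}.
\]
For a set $R$ of actions, let $S(R)$ be the set of users who would accept one of their actions in $R$, and let $f(R)=\E_\sigma[I(S(R))]$. Write $R\sim y$ if $R$ contains each $a$ independently with probability $y_a$. For $R\sim y$ and $S=S(R)$, define
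\[
F(y)=\E[I(S)],\qquad \omega_a(y)=\E[f(R\cup\{a\})-f(R)],\qquad m_v=\E[\Delta(v\mid S\setminus\{v\})].
\]
Different users are independent, so
\begin{equation}\label{eq:weight}
\omega_{v\psi}(y)=m_v\Pr[v\text{ accepts }\psi\text{ and }v\notin S].
\end{equation}
\texttt{ALG I} has three stages.
\begin{itemize}
\item \emph{Greedy.} Set $y=0$ and $\delta=1/N^2$. Repeat $1/\delta$ times: form an estimate $\hat\omega$ of $\omega(y)$, find $d\in P$ maximizing $\hat\omega\cdot d$, and add $\delta d$ to $y$. The result $y^g$ is an average of points of $P$, so it lies in $P$.
\item \emph{Rounding.} Draw $R\sim y^g$. Separately for each user, contention resolution keeps at most one of her actions. The kept set $Z\subseteq R$ satisfies $\Pr[a\in Z]\ge(1-1/e)y^g_a$.\footnote{This is the standard guarantee \cite{fv,cvz}. One rule that attains it \cite{ls} gives each action a uniform time $s_a\in[0,1]$, marks $a\in R$ with probability $e^{-s_ay^g_a}$, and keeps the user's earliest marked action. Action $a$ is marked with a time below $s$ with probability $1-e^{-sy^g_a}$. So it is kept with probability $\int_0^1y^g_a\exp(-s\sum_\psi y^g_{v\psi})\,ds\ge(1-1/e)y^g_a$.}
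\item \emph{Probing.} Go through $Z$ in any order, executing an action whenever at least $B/2$ of the budget remains.
\end{itemize}
This is feasible because each user gets at most one action, and an action costs at most $B/2$.

The number of samples is left open in \cite{tang}. We compute the probability in \eqref{eq:weight} exactly and estimate $m_v$ from $N^2$ samples. Each $\hat\omega_a$ is then a mean of $N^2$ unbiased samples in $[0,M]$, so $\E\|\hat\omega-\omega\|_1\le M/2$. Any estimates this accurate will do, including exact values.

\begin{lemma}\label{lem:direction}
There is $d^*\in P$ such that $\omega(y)\cdot d^*\ge\beta\,(L-2F(y))$ for all $y\in P$.
\end{lemma}
\begin{proof}
Let $\psi_v\in\Psi$ be the set of low coupons that $\pi^*$ offers $v$ when $\sigma_v$ is replaced by $1$. It is independent of $\sigma_v$. The real and modified runs make the same offers up to and including the one that $v$ really accepts, if any. If she accepts none, she rejects all of $\psi_v$. If she accepts a low coupon, it belongs to $\psi_v$. If she accepts any other coupon, it exceeds all of $\psi_v$. In each case the action $(v,\psi_v)$ costs no more than $\pi^*$ pays her, and it is accepted whenever $v\in O$. So $x_{v\psi}=\Pr[\psi_v=\psi]$ satisfies
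\[
\sum_\psi x_{v\psi}=1,\qquad\sum_a b_ax_a\le B,\qquad\sum_\psi p_{v\psi}x_{v\psi}\ge\Pr[v\in O].
\]
Thus $d^*=\beta x$ lies in $P$. By \eqref{eq:weight}, $\omega_{v\psi}(y)\ge m_v(p_{v\psi}-\Pr[v\in S])$, and hence
\[
\omega(y)\cdot x\ge\sum_v m_v\Pr[v\in O]-\sum_v m_v\Pr[v\in S].
\]
The first sum is at least $L-F(y)$, by \eqref{eq:sub} applied to independent copies of $O$ and $S$. The second equals $\E\sum_{v\in S}\Delta(v\mid S\setminus\{v\})$, which is at most $F(y)$ by \eqref{eq:tel}.
\end{proof}

\begin{lemma}\label{lem:greedy}
$\E[F(y^g)]\ge\beta(1-\beta)L-M$.
\end{lemma}
\begin{proof}
Consider a step from $y$ to $y+\delta d$, and draw $R\sim y$ and $D\sim\delta d$ independently. By monotonicity, $F(y+\delta d)\ge\E[f(R\cup D)]$. Adding $D$ gains at least as much as adding its best element, and each element gains at most $M$. Therefore
\[
f(R\cup D)-f(R)\ge\sum_{a\in D}\big(f(R\cup\{a\})-f(R)\big)-M\binom{|D|}{2}.
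\]
As $\E\binom{|D|}{2}\le(\delta n)^2/2\le\delta/2$, the step raises $F$ by at least $\delta(\omega\cdot d-M/2)$. The choice of $d$ gives $\omega\cdot d\ge\omega\cdot d^*-\|\hat\omega-\omega\|_1$, because $d,d^*\in[0,1]^N$. By Lemma~\ref{lem:direction}, the expected value $F_k$ of $F$ after $k$ steps satisfies
\[
F_{k+1}\ge(1-2\beta\delta)F_k+\delta\beta L-\delta M,\qquad F_0=0.
\]
Unrolling and using $(1-2\beta\delta)^j\ge1-2\beta\delta j$, we get
\[
F_{1/\delta}\ge\delta\beta L\sum_{j=0}^{1/\delta-1}(1-2\beta\delta j)-M\ge\beta(1-\beta)L-M.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Given $y^g$, the seed set $U$ of \texttt{ALG I} satisfies $\E[I(U)]\ge(1-1/e)(1-2\beta)F(y^g)$.
\end{lemma}
\begin{proof}
Let $S=S(R)$ and $A=S(Z)$, so that $U\subseteq A\subseteq S$. By the guarantee on $Z$ and a union bound,
\[
\Pr[v\in A]\ge(1-1/e)\sum_\psi p_{v\psi}y^g_{v\psi}\ge(1-1/e)\Pr[v\in S].
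\]
Let $X_u$ be what $u$ would redeem if her action in $Z$ were executed, with $X_u=0$ for $u\notin A$. Then $\sum_u\E[X_u]\le\beta B$. A user $v\in A$ is skipped only if $\sum_{u\ne v}X_u>B/2$. With $g_v=\Delta(v\mid S_{<v})$, identity \eqref{eq:tel} and submodularity give
\[
I(U)\ge\sum_{v\in U}g_v\ge\sum_{v\in A}g_v\Big(1-\frac2B\sum_{u\ne v}X_u\Big).
\]
We claim that $\E[X_ug_v]\le\E[X_u]\,\E[g_v]$ for $u\ne v$. For $u>v$ the two variables are independent. For $u<v$, we have $X_ug_v=X_u\,\Delta(v\mid S_{<v}\cup\{u\})$, since $X_u>0$ forces $u\in S$. The last factor is independent of $X_u$ and at most $g_v$, which proves the claim.

The events $v\in A$ and $v\in S$ are independent of all other users. Hence
\[
\E[I(U)]\ge(1-2\beta)\sum_v\Pr[v\in A]\,\E[g_v]\ge(1-1/e)(1-2\beta)\sum_v\Pr[v\in S]\,\E[g_v],
\]
and the last sum equals $F(y^g)$ by \eqref{eq:tel}.
\end{proof}

\subsection{Putting the Pieces Together}
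\begin{theorem}[the main theorem of \cite{tang}]\label{thm:orig}
For every $0\le\beta\le1/2$, the approximation ratio of \textsc{stoch-CP} is at least $(1-1/e)(1-\beta)(1-2\beta)\beta/2$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:greedy} and~\ref{lem:round}, \texttt{ALG I} earns at least $\alpha L-(1-1/e)M$, while \texttt{ALG II} earns $M$. Since $\alpha\le1/4<1/e$, the sum is at least $\alpha(L+M)$. By \eqref{eq:split}, the average is at least $\alpha\,\OPT/2$.
\end{proof}

\noindent\textbf{Remark.} The factors $1-\beta$ and $1-1/e$ have traded places relative to \cite{tang}. Here the first comes from the greedy stage and the second from rounding. This avoids two problematic steps. First, $P$ does not scale the per-user constraint by $\beta$, so contention resolution need not keep a sampled action with probability $1-\beta$. Second, the concave extension of $f$ over sets of actions need not dominate adaptive policies. Take five users, $\cC=\{1\}$, $B=2$, $p_{v,1}=1/2$ and $I(X)=\min\{|X|,1\}$. Probing until someone accepts earns $31/32$. The relaxation allows four offers on average, so by Jensen's inequality its value is at most $15/16$.

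\section{Conclusion}\label{sec:conclusion}
A constant approximation for stochastic coupon probing follows from sorting the users, pricing them by marginal influence and stopping at a target. The resulting ratio $1/6-\varepsilon$ improves on that of \cite{tang} and needs only one offer per user. The original guarantee for \textsc{stoch-CP} also has an elementary proof. We have not treated the variant in \cite{tang} that further limits the number of users probed.

\end{document}
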